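# THE TEARING ITERATION METHOD FOR STOCHASTIC PROGRAMS WITH SIMPLE RECOURSE, AND THE LIMITS OF ONE-DIMENSIONAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qi solved the stochastic generalized transportation problem exactly by finitely many one-dimensional equations. We determine all constraint matrices for which this is possible, among deterministic methods that know the demand distributions only through evaluations and through roots of equations built from them. More generally, the number of simultaneous unknowns that such a method needs is governed by a combinatorial invariant τ of the matrices. With equations in max(τ,1) unknowns, every solvable simple recourse program with N variables and continuous distributions of finite mean is solved exactly by at most 3N² equations. The remaining work is polynomial in N and in the logarithm of the circuit imbalance of the matrix, whatever the distributions, costs and resources. With fewer than τ unknowns, no finite number of equations suffices, even for smooth densities arbitrarily close to normal ones. The case τ ≤ 1 is described by four excluded minors. It already fails for an allocation problem with two aircraft types, two routes and two classes of traffic.

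## 1. Introduction

Ferguson and Dantzig [6] allocated aircraft to routes under discrete random demand in 1956. Four years later Elmaghraby [5] took up continuous demand. His method selects a *configuration*, that is, a set of variables allowed to be nonzero, and solves a system of simultaneous nonlinear equations for it. This leaves two difficulties: the systems have many unknowns, and there are exponentially many configurations.

In 1984 Qi [13] removed the first difficulty for the **stochastic generalized transportation problem** (SGTP). His configurations are A-forests, and their systems fall apart into one-dimensional monotone equations. He proved finite convergence for arbitrary continuous distributions, without a polynomial bound. The SGTP is a special **stochastic linear program with simple recourse**. It is natural to ask which other such programs can be solved in this way, and how many equations are needed.

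Later work on separable convex programming bears on the second question. Hochbaum and Shanthikumar [9] find ε-accurate solutions in time polynomial in log(1/ε) and the largest subdeterminant. Hochbaum [8] showed that arithmetic alone cannot remove the dependence on ε. Gärtner's abstract method [7] examines a subexponential expected number of configurations. Végh [17] gave a strongly polynomial exact method for ordinary networks, assuming one oracle for configuration systems and another for a nonlinear parametric cycle problem. Cui, Li and Miao [3] recently extended Tardos's theorem [15] to separable quadratic objectives with an arbitrary integer matrix. We know of no earlier answer to the first question.

We attach to the constraint matrices a **tearing number** τ and prove two matching results.

* Suppose the program has an optimal solution, and the distributions are continuous with finite means. If there are p activities, then p+1 of the $2^p$ configurations suffice. In all we solve at most $3N^2$ equations, each in at most $\max(\tau,1)$ unknowns, where N is the number of variables. The number of other operations is polynomial in N and log κ, where κ bounds the circuit imbalance of the matrix. This carries the guarantee of [3] from quadratics to arbitrary continuous distributions, given roots of these equations. It also dispenses with the network structure and the second oracle of [17].

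* No deterministic method that treats the distributions as black boxes can always finish after finitely many equations in fewer than τ unknowns. This holds however the equations are composed from the distributions and from continuously differentiable functions, and whatever is computed between them.

So for each matrix and each k ≥ 1, either $3N^2$ equations in k unknowns suffice or no finite number does. The negative result concerns exact solutions. It says nothing about approximation, or about methods that exploit a closed formula for a particular distribution. We also leave open whether log κ can be removed from the positive result, as it now has been for linear programming (see [18]).

Several ideas are borrowed. Guessing a few unknowns and propagating the rest is called tearing, after Kron [11]; what we add is that it cannot be improved upon. Our outer iteration and Lemma 5.3 follow [17] and [3], and Lemma 5.1 is a proximity argument of the kind used in [9]. Section 6 adapts the reweighting of Clarkson [2], made deterministic as in [1]. The adversary of Section 8 is a resisting oracle in the sense of [12].

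Section 2 formulates the problem and says what a finite method is. Section 3 defines the tearing number, and Section 4 uses it to minimize on a configuration. Sections 5 and 6 develop the two iteration techniques, scaling and refining. Section 7 contains the algorithm and its convergence theorem. Section 8 proves the lower bound and the characterization, and Section 9 gives examples.

## 2. The Stochastic Program with Simple Recourse

We consider

$$\min\ cx+\sum_{j=1}^n\phi_j(w_j)\quad\text{s.t.}\quad Ax=b,\quad Tx=w,\quad x\ge 0,\tag{2.1}$$

where $x\in\mathbf R^p$, $n\geq 1$, and

$$\phi_j(w)=q_j^+\,\mathbf E(w-\xi_j)^+ + q_j^-\,\mathbf E(\xi_j-w)^+ .$$

Throughout, the demand $\xi_j$ has a finite mean and a continuous distribution function $F_j$, we have $q_j=q_j^++q_j^->0$, and (2.1) has an optimal solution. Then $\phi_j$ is convex and $\phi_j'=q_jF_j-q_j^-$.

Put $N=p+n$ and $z=(x,w)$. Write the objective as $f(z)=\sum_{i=1}^N f_i(z_i)$ and the equations as $Hz=\beta$, where

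$$H=\begin{pmatrix}A&0\\ T&-I\end{pmatrix}.$$

Let Y be the row space of H. For $y\in Y$, the product $yz$ is constant on $Hz=\beta$. All distances between vectors are in the maximum norm.

We shall minimize separable convex functions subject to $Hz=\beta$ and $z_i\in\Omega_i$, for various closed intervals $\Omega_i$. A feasible z is optimal if and only if there is a **multiplier** $y\in Y$ such that

$$z_i\ \text{ minimizes }\ f_i(\zeta)-y_i\zeta\ \text{ over }\ \Omega_i,\qquad i=1,\dots,N.\tag{2.2}$$

A multiplier for one optimal solution is a multiplier for all of them.

A **circuit** is a nonzero vector of ker H with minimal support. Every vector of ker H is a sum of at most N circuits that *conform* to it, meaning that each of their nonzero entries has the sign of the corresponding entry of the vector [14]. We assume that an integer κ is given such that any two nonzero entries of a circuit have absolute ratio at most κ. For rational A and T, Cramer's rule gives a κ with log κ polynomial in their encoding length.

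**Definition 2.1** A **direct call** to demand j takes a number w and returns $\phi_j(w)$, $\phi_j'(w)$, or a higher derivative if it exists. An **inverse call** takes a price v and returns the interval, possibly empty, of all w with $-\phi_j'(w)=v$.

A **formula in k unknowns** $\sigma=(\sigma_1,\dots,\sigma_k)$ is a finite list of instructions. Each instruction is a call, or applies a continuously differentiable function with open domain, and its arguments are unknowns or numbers computed earlier. Inside a formula, an inverse call selects one point of its interval. A call of either kind **visits** the point w for j.

Some of the computed numbers are designated as outputs. A **root** is an execution in which all outputs are zero. To solve a **k-dimensional equation** is to be given a root of such a formula, with all its intermediate numbers, or to be told that there is none. □

**Definition 2.2** A **finite k-dimensional method** for a family of instances is a deterministic procedure that is given $A,T,b,c,q^\pm$. It learns about the distributions only through calls and through equations of dimension at most k, and between these it may compute anything at all. On every instance of the family it must stop with an optimal solution, whichever roots it is given. □

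The equation (4.5) of [13] has the form $\sum_j e_jF_j^{-1}(\alpha_j\sigma+\beta_j)=e_0$. It is one-dimensional in this sense.

## 3. Tearing Numbers

A **configuration** is a set $B\subseteq\{1,\dots,p\}$. We always write $J=\{1,\dots,p\}\setminus B$, and put

$$V=V_B=\{Tx : Ax=0,\ x_J=0\}\subseteq\mathbf R^n .$$

For $S\subseteq\{1,\dots,n\}$, let $d(S)$ and $d^\perp(S)$ be the dimensions of the projections of V and $V^\perp$ onto the coordinates in S. Let $V[S]$ consist of the vectors of V supported in S. This is the orthogonal complement in $\mathbf R^S$ of the projection of $V^\perp$. Hence

$$\lambda(S):=d(S)+d^\perp(S)-|S|=d(S)-\dim V[S]\ \ge 0.\tag{3.1}$$

The function d is the rank function of a matroid, the matroid of V, and λ is its connectivity function.

We have $\lambda(S)=0$ exactly when V splits as a direct sum along S and its complement. The minimal nonempty sets with this property partition $\{1,\dots,n\}$ and are called the **components** of B. Both V and $V^\perp$ split along them, and λ is additive over them.

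**Definition 3.1** Add the indices of a component C one at a time, in some order. Each addition raises each of d and $d^\perp$ by 0 or 1. An index is a **tear** if it raises both, a **passing index** if it raises one, and a **closing index** if it raises neither.

The **tearing number** $\tau(C)$ is the least number of tears in any order. The **pathwidth** $\omega(C)$ is the minimum, over all orders, of the largest value of λ on an initial segment. We write $\tau(B),\omega(B)$ for the maxima over the components of B, and $\tau(A,T)$ for the maximum of $\tau(B)$ over all B. □

**Lemma 3.2** Every order has as many closing indices as tears. Moreover,

$$\omega(C)\le\tau(C)\le\min\{d(C),d^\perp(C)\}\le |C|/2,$$

and $\tau(C)\le1$ if and only if $\omega(C)\le 1$.

**Proof** Along an order, λ starts and ends at 0. It rises by 1 at a tear, falls by 1 at a closing index, and is otherwise unchanged. This gives the first statement and the first inequality. The other inequalities hold because a tear raises both dimensions and $d(C)+d^\perp(C)=|C|$. Finally, λ is positive on the nonempty proper subsets of C. So an order along which $\lambda\le1$ has at most one tear. □

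## 4. Minimization on a Configuration

Given B and a vector u with $Hu=\beta$, consider

$$\min\ f(z)\quad\text{s.t.}\quad Hz=\beta,\quad z_J=u_J .\tag{4.1}$$

**Theorem 4.1** If (4.1) has an optimal solution, then one can be found by linear algebra and, for each component C of B, one equation of dimension $\tau(C)$.

**Proof** The feasible vectors w form an affine space $w^0+V$. Consider the price vectors v for which $c_B=\pi A_B+vT_B$ for some π. They form an affine space $v^0+V^\perp$, which is nonempty since (4.1) is solvable. By (2.2), a feasible $(x,w)$ is optimal exactly when, for some v,

$$w\in w^0+V,\qquad v\in v^0+V^\perp,\qquad v_j=-\phi_j'(w_j)\quad (j=1,\dots,n).\tag{4.2}$$

This system splits along the components. Go through a component in an order with the fewest tears, treating the index j as follows.

A. *At a tear*, let $w_j$ be a new unknown and obtain $v_j$ by a direct call.

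B. *At a passing index*, exactly one of $w_j,v_j$ is determined on its affine space by the earlier coordinates. Compute it, and obtain the other by a direct or an inverse call.

C. *At a closing index*, both are determined. Compute them, and make $v_j+\phi_j'(w_j)$ an output.

When a dimension rises, every value of the new coordinate is compatible with the earlier ones. By induction, the coordinates computed so far lie in the projections of the two affine spaces. So the roots of this formula are exactly the solutions of (4.2) on C. Once w is known, x is found from linear equations. □

**Remark 4.2** If $\tau(C)=1$ and the $F_j$ are strictly increasing, this equation is strictly monotone. Indeed, its only closing index is the last one, say j. An execution with output ε is a solution of (4.2) with $\phi_j(w)$ replaced by $\phi_j(w)-\varepsilon w$. That strictly convex problem is solvable exactly when $v^0+V^\perp$ meets the open box of attainable prices, which happens for an interval of values ε. Its solution is unique and continuous in ε. Since the unknown determines ε, it is a continuous injective function of ε on that interval.

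We count the choice of the orders as part of the description of the equations. It depends only on A, T and B. We do not claim that an order with the fewest tears is easy to find in general. Any other order may be used, at the price of more unknowns.

## 5. Trial Points and Scaling

**Lemma 5.1** Let t be feasible for $\min\{f(z):Hz=\beta,\ z_i\in\Omega_i\}$. Suppose that for some $y\in Y$ each function $f_i(\zeta)-y_i\zeta$ has a minimizer over $\Omega_i$ within Δ of $t_i$. Then the problem has an optimal solution within $N\kappa\Delta$ of t.

**Proof** Let z be feasible, and decompose $z-t$ into at most N conforming circuits. Scale down to norm κΔ every circuit of larger norm, and let $z'$ be t plus the new sum. Then $z'$ lies coordinatewise between t and z, so it is feasible, and it is within $N\kappa\Delta$ of t.

If $z_i'\ne z_i$, then i is in the support of a scaled circuit, so $|z_i'-t_i|\ge\Delta$. Thus $z_i'$ lies between the given minimizer and $z_i$, and $f_i(z_i')-y_iz_i'\le f_i(z_i)-y_iz_i$. Summing gives $f(z')\le f(z)$. The conclusion follows by compactness. □

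Let P(B) be problem (2.1) without the constraints $x_B\ge0$. For the analysis, fix a multiplier $y^*$ of (2.1). Call B **admissible** if $y_i^*=c_i$ for all $i\in B$.

**Lemma 5.2** Let B be admissible.

(a) Every optimal solution of (2.1) is optimal for P(B).

(b) If $i\in J$ and some optimal solution of P(B) has $z_i>0$, then $B\cup\{i\}$ is admissible.

(c) Problem (4.1) has an optimal solution for every u with $Hu=\beta$.

**Proof** For $i\in B$ the function $f_i(\zeta)-y_i^*\zeta$ is constant. So $y^*$ is also a multiplier of P(B), which gives (a) and (b). For (c), apply Lemma 5.1 to (4.1) with $t=u$, $y=y^*$ and Δ large enough. □

From now on B is admissible. Let u minimize $\sum_{i\in J}z_i$ over the feasible set of P(B), and let α be the minimum. An optimal solution t of (4.1) for this u is a **trial point**. Call $\Delta\ge0$ **safe** if some $y\in Y$ satisfies

$$y_i\le c_i\quad(i\in J),\qquad f_i'(t_i-\Delta)\le y_i\le f_i'(t_i+\Delta)\quad(\text{all other } i).\tag{5.1}$$

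The set of safe values is closed, and any value above a safe one is safe. Let $\Delta_0$ be the least safe value, and call $E=\max\{\alpha,\Delta_0\}$ the **scale**.

**Lemma 5.3** Safe values exist. Some optimal solution of P(B) lies within $N\kappa E$ of t, and every optimal solution z of P(B) satisfies

$$\sum_{i\in J}z_i\ \ge\ E/(N\kappa).$$

**Proof** Let z be optimal and put $\rho=\sum_{i\in J}z_i$. Then $\rho\ge\alpha$, so $|z_i-t_i|\le\rho$ for $i\in J$. Decompose $z-t$ into conforming circuits and discard those that vanish on J. Let $z'$ be t plus the others. Each of these has norm at most κρ, so $z'$ is within $N\kappa\rho$ of t.

We have $z_J'=z_J$, and every other $z_i'$ lies between $t_i$ and $z_i$. Using a multiplier of (4.1) at t as in Lemma 5.1, we get $f(z')\le f(z)$. So $z'$ is optimal for P(B), and its multiplier shows that $N\kappa\rho$ is safe. Hence $E\le N\kappa\rho$.

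Now take y from (5.1) with $\Delta=E$. For $i\in J$, the point 0 minimizes $f_i(\zeta)-y_i\zeta$ over $[0,\infty)$ and lies within α of $t_i$. For the other i, continuity of $f_i'$ gives a minimizer within E of $t_i$. Lemma 5.1 now applies. □

For networks, the computation of a number like $\Delta_0$ is left to an oracle in [17]. Bisection on Δ will not do, because nothing bounds its range. We bisect on prices instead, and use one equation to find the range of prices that matters.

**Theorem 5.4 (Scaling)** The number $\Delta_0$ can be computed with at most 2N one-dimensional monotone equations, $O(N^2\log N\kappa)$ linear programs and $O(N^3\log N\kappa)$ calls.

**Proof** For each i introduce a forward *arc*, with column $H_i$ and cost $f_i'(t_i+\Delta)$. For each $i\notin J$ introduce also a backward arc, with column $-H_i$ and cost $-f_i'(t_i-\Delta)$. There are $m\le2N$ arcs, and their costs $\gamma_e(\Delta)$ are continuous and nondecreasing.

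A *circulation* is a nonnegative vector on the arcs whose combination of the columns is zero. A *cycle* is a nonzero circulation with minimal support. Every circulation is a sum of cycles. A cycle is a circuit or a pair of opposite arcs, so its nonzero entries have ratio at most κ. By Farkas' lemma, Δ is safe exactly when no cycle has negative cost.

A vector $y\in Y$ defines *reduced costs*, by subtracting $y_i$ on the forward arc of i and adding it on the backward arc. This does not change the cost of any circulation.

We maintain a number $\Delta\le\Delta_0$ and a set R of arcs that contains every cycle of negative cost at Δ. At first $\Delta=0$ and R contains all arcs. The condition on R persists when Δ increases. Put

$$\eta(\Delta)=-\min\{\mu\gamma(\Delta):\ \mu\text{ a circulation on }R,\ \mu\le\mathbf 1\}.$$

At and above the current Δ, safety is equivalent to $\eta=0$. By duality, $\eta(\Delta)$ is the least value, over $y\in Y$, of the sum over R of the negative parts of the reduced costs. We use the following deletion rule.

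(D) If for some y this sum is at most η at the current Δ, then an arc e with reduced cost greater than κη may be deleted from R.

The rule is valid because every cycle μ on R through e has cost greater than $\mu_e\kappa\eta-\kappa\mu_e\eta=0$. Now repeat the following stage.

*Step 1.* Delete the arcs that lie on no circulation on R. Find a circulation $\mu^0$ on R with $1\le\mu_e^0\le m\kappa$ for all $e\in R$. One exists: add at most m cycles covering R, each scaled to have least nonzero entry 1. If $\mu^0\gamma(\Delta)<0$, raise Δ to the least root of the monotone equation

$$\sum_{e\in R}\mu^0_e\,\gamma_e(\Delta)=0.\tag{5.2}$$

This root exists and is at most $\Delta_0$, since $\mu^0\gamma(\Delta_0)\ge0$. Every term of (5.2) is constant on the interval of roots, so inverse calls lead from any root to the least one.

*Step 2.* Put $\eta=\eta(\Delta)$. If $\eta=0$, stop, since then $\Delta=\Delta_0$. Otherwise let μ and y be optimal primal and dual solutions. Then $\nu=\mu^0-\mu$ is a circulation on R, and

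$$\nu\gamma(\Delta)\ge\eta,\qquad \sum_e\nu_e\le m^2\kappa .\tag{5.3}$$

These inequalities remain true when Δ increases.

*Step 3.* To *probe* an arc e at a value $g>\gamma_e(\Delta)$, find the least $\Delta'$ with $\gamma_e(\Delta')=g$, by an inverse call if $\gamma_e$ belongs to a demand. If there is none, or if $\Delta'$ is safe, we learn that $\gamma_e(\Delta_0)\le g$. Otherwise replace Δ by $\Delta'$.

Probe each $e\in R$ at $\gamma_e(\Delta)+(\kappa+2)\eta$. If one of these probes moves Δ, then the reduced cost of e for the y of Step 2 becomes at least $(\kappa+1)\eta$. Delete e by (D) and end the stage.

Otherwise each $\gamma_e(\Delta_0)$, $e\in R$, is known to lie in an interval of length $(\kappa+2)\eta$ with left end $\gamma_e(\Delta)$. A probe at the midpoint halves this interval and enlarges no other. After $O(\log N\kappa)$ probes per arc,

$$\gamma_e(\Delta_0)-\gamma_e(\Delta)\le\frac{\eta}{2m^3\kappa^2}\qquad(e\in R).$$

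Since $\Delta_0$ is safe, the new value $\eta(\Delta)$ is at most $\eta'=\eta/(2m^2\kappa^2)$. Take a dual solution for it. By (5.3), some arc has reduced cost at least $\eta/(m^2\kappa)=2\kappa\eta'$. Delete this arc by (D).

Every stage but the last deletes an arc, and no equation is needed when R is empty. Each stage uses at most one equation, $O(N\log N\kappa)$ linear programs and $O(N^2\log N\kappa)$ calls. □

## 6. Refining

Lemma 5.3 places an optimal solution in a box. We must now locate it to within a fraction of the box that is inversely polynomial in Nκ. A piecewise linear model of that precision is too large to write down, but we can still minimize it.

**Theorem 6.1 (Refining)** Suppose t is feasible for P(B) and some optimal solution lies within $\rho>0$ of t. For any integer $M\ge2$, we can find a point within $2N\kappa\rho/M$ of an optimal solution of P(B). This takes $O(n\log M)$ linear programs with $O(N^2)$ variables, and $O(n^3\log M)$ calls.

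**Proof** Add to P(B) the constraints $|z_i-t_i|\le\rho$. The optimal solutions of this restricted problem are optimal for P(B). Divide the range of each $w_j$ into M equal closed segments. Let $\psi_j$ interpolate $\phi_j$ linearly on them, and put $\Psi(z)=cx+\sum_j\psi_j(w_j)$.

We use the following observation twice. Let $\bar g$ be a piecewise linear interpolant of a convex function g, and let $\bar w$ minimize $\bar g$. Then

$$g(\zeta)\ge\bar g(\bar w)\ge g(\bar w)\quad\text{for all }\zeta\text{ outside the one or two pieces containing }\bar w.\tag{6.1}$$

Indeed, between ζ and $\bar w$ there is an interpolation node $\zeta_0\ne\bar w$. There $g(\zeta_0)=\bar g(\zeta_0)\ge\bar g(\bar w)\ge g(\bar w)$, and convexity gives $g(\zeta)\ge g(\zeta_0)$.

Let $\hat z$ minimize Ψ on the restricted feasible set, with multiplier y. By (6.1), the function $\phi_j(\zeta)-y_{p+j}\zeta$ has a minimizer over the range of $w_j$ within $2\rho/M$ of $\hat w_j$. By Lemma 5.1, $\hat z$ has the required accuracy. It remains to minimize Ψ.

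Give every segment weight 1, and let $W_j$ denote the current total weight for j. In each round, group the segments of j into $O(n)$ consecutive blocks, each of which is a single segment or has weight at most $W_j/(8n)$. This is done by isolating the segments that contain the quantiles of orders $l/(8n)$ of the weight. Let $\bar\psi_j\ge\psi_j$ interpolate $\phi_j$ on the blocks. Minimize $cx+\sum_j\bar\psi_j(w_j)$ by linear programming, obtaining $\bar z$ and a multiplier y. For each j, double the weights in those blocks that contain $\bar w_j$ and are not single segments. There are at most two of them, so $W_j$ grows by a factor of at most $1+1/(4n)$.

Fix a minimizer $z^\circ$ of Ψ, and for each j mark one segment containing $w_j^\circ$. Suppose that in some round no $w_j^\circ$ is interior to a doubled block. Then

$$\psi_j(w_j^\circ)-y_{p+j}w_j^\circ\ \ge\ \bar\psi_j(\bar w_j)-y_{p+j}\bar w_j\qquad(j=1,\dots,n).$$

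If $w_j^\circ$ lies in a block containing $\bar w_j$, this holds because $\psi_j(w_j^\circ)=\bar\psi_j(w_j^\circ)$. Otherwise it holds by (6.1). Adding the conditions (2.2) for x gives $\Psi(z^\circ)\ge\Psi(\bar z)$, so $\bar z$ minimizes Ψ.

Hence every round that fails to minimize Ψ doubles a marked segment. After K such rounds,

$$2^{K/n}\le Me^{K/(4n)},$$

so $K<3n\ln M$. We run $\lceil3n\ln M\rceil$ rounds and keep the $\bar z$ with the least value of Ψ.

For each j the weights are constant on $O(n\log M)$ intervals. So the blocks can be found by binary search, with a number of operations polynomial in n and log M. □

## 7. The Tearing Iteration Algorithm

**Algorithm 7.1 (Tearing Iteration Algorithm)**

(1) Put $B=\emptyset$.

(2) Compute α and a trial point t, by one linear program and Theorem 4.1. Compute the scale E by Theorem 5.4.

(3) If $E>0$, apply Theorem 6.1 with $\rho=N\kappa E$ and $M=8N^4\kappa^3$, obtaining $\hat z$. Add to B all $i\in J$ with $\hat z_i>E/(4N^2\kappa)$. Go to Step 2.

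(4) If $E=0$, take y from (5.1) with $\Delta=0$. By linear programming, find a feasible solution of (2.1) in which $x_i=0$ whenever $y_i<c_i$, and each $w_j$ lies in the interval where $\phi_j'=y_{p+j}$. Stop. □

**Theorem 7.2 (Convergence Theorem)** Under the assumptions of Section 2, Algorithm 7.1 finds an optimal solution of (2.1) after examining at most $p+1$ configurations. It solves at most $3N^2$ equations, each of dimension at most $\max\{\tau(A,T),1\}$. It also uses $O(N^4\log N\kappa)$ calls and $O(N^3\log N\kappa)$ linear programs. Apart from choosing the orders in Theorem 4.1, its number of arithmetic operations and comparisons, including those for the linear programs, is polynomial in N and log κ.

**Proof** The empty set is admissible. Suppose B is admissible and $E>0$, and put $\varepsilon=E/(4N^2\kappa)$. By Lemma 5.3 and Theorem 6.1, $\hat z$ is within ε of an optimal solution z of P(B). Every added index has $z_i>0$, so B stays admissible by Lemma 5.2. By Lemma 5.3, some $i\in J$ has $z_i\ge E/(N^2\kappa)=4\varepsilon$, and this index is added. Hence Step 2 is executed at most $p+1$ times.

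If $E=0$, then $t_J=0$, and (5.1) says that t is optimal for P(B) with multiplier y. The conditions in Step 4 therefore describe the optimal solutions of P(B) that have $x\ge0$. By Lemma 5.2(a) these exist and are the optimal solutions of (2.1).

Each execution of Step 2 uses at most $n+2N$ equations, and $(p+1)(n+2N)\le3N^2$. The counts of calls and linear programs follow from Theorems 5.4 and 6.1.

Each linear program, or its dual, has bounds on the variables and an equality matrix made of copies of the columns $\pm H_i$. In standard form its circuit ratios are still at most κ. A linear program with real data can be solved, together with its dual, in a number of arithmetic operations polynomial in its dimensions and in the logarithm of its largest circuit ratio [16], [4]. □

None of these bounds depends on b, c, the penalties or the distributions.

## 8. Fewer Unknowns Do Not Suffice

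Call an instance **regular at B** if its densities are infinitely differentiable and everywhere positive, and it has an optimal solution $(x^0,w^0)$ and a multiplier y with

$$x_i^0>0\quad (i\in B),\qquad y_i<c_i\quad (i\in J).$$

Such instances exist for every A, T and B. Let $x^0$ and c be the indicator vectors of B and J. Put $b=Ax^0$, $w^0=Tx^0$ and $q_j^\pm=1$, and let $\xi_j$ be normal with mean $w_j^0$. Then $y=0$ is a multiplier.

Fix a regular instance, with recourse functions $\phi^0$. We perturb it to $\phi_j=\phi_j^0+\theta_j$, where $\theta_j$ is smooth, small, and supported in a fixed compact interval with $w_j^0$ in its interior. This replaces $F_j$ by $F_j+\theta_j'/q_j$, a distribution with positive density and the same mean. Its recourse function is exactly $\phi_j$. We give these perturbations the $C^\infty$ topology, which comes from a complete metric.

**Theorem 8.1** Suppose an instance is regular at B and $k<\tau(B)$. Then there is no finite k-dimensional method for any neighborhood of $\phi^0$.

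Choose a component C with $\tau(C)>k$. Then $|C|\ge2$. We perturb only the demands in C, and from now on V and $V^\perp$ denote their parts in $\mathbf R^C$. We need three lemmas.

**Lemma 8.2** For φ near $\phi^0$, the optimal vector $w(\phi)$ is unique, solves (4.2) with $u_J=0$, and is continuously differentiable in the perturbation. Let $S\subseteq C$. If only the demands in $C\setminus S$ are varied, with arbitrary values of $\theta_j'(w_j(\phi))$, then the derivative of $w_S(\phi)$ has rank $\lambda(S)$.

**Proof** The linearization of (4.2) is

$$\dot w\in V,\qquad \dot v\in V^\perp,\qquad \dot v_j+\phi_j''(w_j)\dot w_j=-\theta_j'(w_j)\quad(j\in C).$$

If the right-hand side is zero, then $0=\dot v\dot w=-\sum_j\phi_j''(w_j)\dot w_j^2$. So this square system is nonsingular. The implicit function theorem, applied in the $C^2$ norm, gives a nearby solution of (4.2). The corresponding x and y can be chosen to depend affinely on $(w,v)$, so the strict inequalities of regularity persist and the solution is optimal. Strict convexity makes w unique.

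When the right-hand side vanishes on S and is arbitrary elsewhere, $(\dot w,\dot v)$ ranges over a space of dimension $|C|-|S|$. Its members with $\dot w_S=0$ are exactly the pairs in $V\times V^\perp$ that vanish on S. These form a space of dimension $|C|-d(S)-d^\perp(S)$. The difference of the two dimensions is $\lambda(S)$. □

Say that an execution of a formula **touches** $j\in C$ if it visits $w_j(\phi)$ for j.

**Lemma 8.3** Take a formula in at most k unknowns, a φ near $\phi^0$, and open intervals $U_j\ni w_j(\phi)$. Then there are arbitrarily small perturbations of φ, supported in the $U_j$, after which no execution touches all of C.

**Proof** Let the formula have s calls, with derivatives of order at most $l$, where $l\ge1$. Choose smooth functions $\chi_j$ supported in $U_j$ and equal to 1 near $w_j(\phi)$. Perturb $\phi_j$ by $\chi_jP_j$, where $P_j$ is a polynomial of degree less than $s(l+1)$. The coefficients form a vector $a\in\mathbf R^D$. Restrict a to a ball so small that each optimal $w_j$ stays in the interior of $\{\chi_j=1\}$.

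Suppose an execution touches all of C, and for each j select the first call that touches j. There are finitely many possible selections, so we fix one. The selected calls order C. By Lemma 3.2, the set Z of closing indices of this order has $|Z|\ge\tau(C)>k$.

Let O be the open set of pairs $(\sigma,a)$ with the following properties. The formula is defined. For each j, the point $\tilde w_j$ visited by the selected call lies in the interior of $\{\chi_j=1\}$, and differs from all points visited earlier for j. Put $\tilde v_j=-\phi_j'(\tilde w_j)$, using the perturbed function.

For $j\in Z$, every solution of (4.2) satisfies $w_j=L_j(w)$ and $v_j=L_j^\perp(v)$, where $L_j$ and $L_j^\perp$ are fixed affine functions of the coordinates preceding j. Define a continuously differentiable map $G:O\to\mathbf R^Z$ by

$$G_j=\begin{cases}\tilde v_j-L_j^\perp(\tilde v)&\text{if the selected call for } j\text{ is direct},\\ \tilde w_j-L_j(\tilde w)&\text{if it is inverse.}\end{cases}$$

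Every execution that touches all of C with our selection gives a zero of G.

Fix a point of O and an index $j\in Z$. By Hermite interpolation, there is a polynomial Q of the allowed degree with $Q'(\tilde w_j)=1$ that vanishes, with its first $l$ derivatives, at all points visited earlier for j. Vary $P_j$ in the direction Q. Nothing computed before the selected call for j changes. So the input of that call is unchanged, and so is $G_i$ for every $i\in Z$ preceding j. The derivative of $G_j$ is $-1$ for a direct call and $-1/\phi_j''(\tilde w_j)$ for an inverse call.

The Jacobian of G thus has a nonsingular triangular part of order $|Z|$. Therefore $G^{-1}(0)$ is empty or a $C^1$ manifold of dimension at most $k+D-|Z|<D$. Its projection to $\mathbf R^D$ has measure zero. So almost every a has the required property. □

By a **window** we mean a choice of open intervals $U_j$, $j\in C$, and of a set $\mathcal W$ of instances near $\phi^0$, such that:

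* $\mathcal W$ is a nonempty relatively open subset of the instances that agree with a given one outside the $U_j$;
* $w_j(\phi)\in U_j$ for all $\phi\in\mathcal W$ and $j\in C$.

**Lemma 8.4** For any formula and any window, one of the following holds.

(i) For some $\phi\in\mathcal W$, some root touches no index of C.

(ii) For every $\phi\in\mathcal W$, every root touches all of C.

**Proof** Suppose (ii) fails. Choose $\phi\in\mathcal W$ and a root whose touched set $S\ne C$ is as small as possible. If $S\neq\emptyset$, then $\lambda(S)>0$. For $j\in C\setminus S$, we may perturb $\phi_j$ near $w_j(\phi)$ and away from all visited points. This leaves the root unchanged. By Lemma 8.2, some arbitrarily small perturbation of this kind moves $w_i(\phi)$ for an index $i\in S$. Only finitely many points are visited, so i is no longer touched, and no new index becomes touched. This contradicts the choice of S. □

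**Proof of Theorem 8.1** Suppose a method exists. We regard its calls as equations without unknowns.

For each formula, the instances for which some execution touches all of C form a countable union of closed sets. To see this, note that the pairs $(\sigma,\phi)$ at which the formula is defined form an open set, in which touching all of C is a closed condition. Restrict to $\|\sigma\|\le h$ and to distance at least $1/h$ from the complement of the open set, for $h=1,2,\dots$. The projections to φ are closed, since σ ranges over a compact set. Call them the *exceptional sets* of the formula. By Lemma 8.3, each is nowhere dense in every window.

Start with a window inside the given neighborhood, and answer the successive equations as follows.

In case (i) of Lemma 8.4, return the root that touches nothing. Shrink the $U_j$ around the optimal $w_j$ of that instance until their closures contain no point visited for j, and pass to a smaller window around that instance. The answer is valid for every instance in the new window.

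In case (ii), answer that there is no root. This is valid for every instance of the window outside the exceptional sets of the formula.

After the hth answer, shrink the window again. Make its diameter less than $1/h$. Make its closure lie in the previous window and miss the first h exceptional sets of each of the first h formulas.

If the method never stops, completeness gives an instance in all the windows. It lies in no exceptional set of any formula posed, so every answer is valid for it. The method is therefore not finite on this instance.

If the method stops, then by Baire's theorem all the answers are valid for a dense set of instances in the last window. By Lemma 8.2, with S a single index, the continuous function $w(\phi)$ is not constant on the window. So two of these instances have different optimal vectors w, and the output is wrong for one of them. □

Theorems 7.2 and 8.1 together give the characterization.

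**Theorem 8.5** For real matrices A and T and an integer $k\ge1$, the following are equivalent.

(a) There is a finite k-dimensional method for all instances with these matrices that satisfy the assumptions of Section 2.

(b) There is one for those instances whose densities are smooth and positive.

(c) $\tau(A,T)\le k$.

When they hold, $3N^2$ equations suffice.

**Proof** Clearly (a) implies (b). Regular instances exist for every B, so (b) implies (c) by Theorem 8.1. Theorem 7.2 gives the rest. □

Kashyap [10] proved that a matroid has pathwidth at most one exactly when it has no minor isomorphic to $U_{2,4}$, $M(K_4)$, $M(K_{2,3})$ or $M^*(K_{2,3})$. With Lemma 3.2 we obtain:

**Corollary 8.6** A finite one-dimensional method exists for all the instances in Theorem 8.5(a) if and only if, for every B, the matroid of $V_B$ has none of these four minors. □

One may also try to replace a system by one-dimensional equations nested inside one another. A **nested formula** may open an unknown at any point. It may later eliminate the most recently opened unknown by requiring a computed number to vanish. We require each such inner root to have nonzero derivative in its unknown, so that the implicit function theorem applies. The **depth** is the largest number of unknowns open at one time, including the outermost one.

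**Theorem 8.7** Suppose an instance is regular at B and $k<\omega(B)$. Then no finite method using nested equations of depth at most k solves all instances in a neighborhood of it.

**Proof** Choose C with $\omega(C)>k$. The proof of Theorem 8.1 applies, with σ listing all the unknowns, once Lemma 8.3 is established for nested formulas.

Use the same polynomial perturbations. Given an execution that touches all of C, order C by first touches and take an initial segment S with $\lambda(S)>k$. Truncate the execution after the call that first touches the last index of S. By the implicit function theorem, the nearby truncated executions are $C^1$ functions of a and of the at most k unknowns then open.

For $j\in C\setminus S$, the point $w_j(\phi)$ has not yet been visited. By Hermite interpolation we can vary $\phi_j'$ there freely without changing the truncated execution. By Lemma 8.2 this moves $w_S(\phi)$ in $\lambda(S)$ independent directions. So the condition that the selected calls visit $w_S(\phi)$ has rank greater than k. The vectors a for which it holds nearby form a null set, and countably many such neighborhoods cover all cases. □

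## 9. Examples

**(I) The SGTP.** Here $V_B^\perp$ consists of the v for which there is a π with $\pi_i+r_{ij}v_j=0$ on the cells of B, and $\pi_i=0$ on its slack cells. Since $r_{ij}\ne0$, one price determines all prices on a connected part of B. So $d^\perp(C)\le1$ for every component, and every order has at most one tear. Thus $\tau\le1$, as the method of [13] requires. On an A-forest, only a tree without a slack cell can need an equation.

**(II) Production over time.** Let $x_l$ be the production in period $l$. Place a recourse term on each $x_l$ and on each cumulative total $x_1+\dots+x_l$, and order the terms by period. Take an initial segment S ending in period $l$. A vector in the projection of $V_B$ onto S extends by zero whenever $x_1+\dots+x_l=0$. By (3.1), $\lambda(S)\le1$. Hence $\tau\le1$, and this order attains it. When all $x_l$ are free, both V and $V^\perp$ have dimension equal to the number of periods, so this example is not explained by the dimension count in (I).

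**(III) One side constraint.** Let each of m sources supply two destinations of its own. Add one constraint fixing the total shipped to the first destinations. With all shipments in B,

$$V=\{(t_1,-t_1,\dots,t_m,-t_m):\ t_1+\dots+t_m=0\},$$

and there is one component if $m\ge2$. In any order, consider an index that opens a new pair other than the last pair. It raises d and leaves $V[S]$ unchanged, so it is a tear. Thus $\tau(B)=m-1$. A single side constraint already rules out a finite one-dimensional method when there are three sources.

**(IV) Two classes of traffic.** Take two aircraft types, with two aircraft of each, and two routes. Each route has two classes of traffic with separate demands. The capacities and mean demands are as follows.

| | Route 1, class 1 | Route 1, class 2 | Route 2, class 1 | Route 2, class 2 |
|---|---|---|---|---|
| Type 1 | 1 | 1 | 1 | 1 |
| Type 2 | 1 | 4 | 2 | 3 |
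| Mean demand | 2 | 5 | 3 | 4 |

Table 1

Let the demands be normal with variance 1, and let $c=0$, $q_j^+=0$ and $q_j^-=1$. It is optimal to put one aircraft of each type on each route. The prices are $v_j=1/2$ and $\pi=(-1,-5/2)$, so the instance is regular at the configuration of the four non-slack cells. The space V is spanned by

$$(1,1,-1,-1)\quad\text{and}\quad(1,4,-2,-3).$$

All $2\times2$ minors are nonzero, so its matroid is $U_{2,4}$ and $\tau=2$. By Theorem 8.1, no finite one-dimensional method solves all instances near this one.

More generally, take m types, two routes and m classes. Number the demands $h=1,\dots,2m$, and give type i the capacity $h^{i-1}$ for demand h. With all non-slack cells in B, the Vandermonde determinant gives $\lambda(S)=\min\{|S|,2m-|S|\}$. Hence $\tau=\omega=m=n/2$, the largest value that Lemma 3.2 allows. For these allocation problems, a finite method must solve for m unknowns at once, or nest one-dimensional equations to depth m.
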